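# Sparse Recovery with Highly Redundant Unit Norm Tight Frames Beyond Coherence $1/\log M$: Guarantees and Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The standard guarantees for basis pursuit on a random support of size $t$ require an $m\times M$ frame to have coherence $O(1/\log M)$. This excludes many incoherent unit norm tight frames whose column size is exponential in a power of the row size.**

**In this work, we show that $\log M$ can be replaced by nearly its square root for such frames. Fix $0<\delta<1$. If a unit norm tight frame has coherence at most $c_\delta(\sqrt{\log M}\,\log 2t)^{-1-\delta}$ and $m\ge Ct\log M$, then on all but a $1/M$ fraction of the supports of size $t$, basis pursuit recovers every signal. For large $m$, coherence $m^{-1/4-\delta}$ meets the coherence requirement whatever the number of columns. At failure probability $1/M$, the exponents $1/2$ and $1/4$ and the order $t\log M$ are optimal.**

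**The proof rests on a structural property of incoherent frames. After the columns are clustered and the centroids subtracted, their inner products with the frame are subgaussian, typically at a scale far below the coherence when the frame is highly redundant.**

***Index Terms*—** Unit norm tight frame, coherence, basis pursuit, null space property, random support.

## I. Introduction

The coherence $\mu$ of an $m\times M$ matrix with unit norm columns is the largest modulus of an inner product between two different columns. It is easy to compute, but it certifies the recovery of all $t$-sparse signals by basis pursuit (BP) only for $t=O(1/\mu)$. Much larger sparsity is possible when the support is random, particularly for an incoherent unit norm tight frame (IUNTF). Throughout, $\epsilon$ is the permitted failure probability and $\Lambda=\log(M/\epsilon)$.

Sasmal and Murthy [1] showed that incoherence suffices for a unit norm tight frame (UNTF) to have the statistical restricted isometry and statistical incoherence properties of [2]. They concluded that BP recovers signals with random support and random signs from order $t\Lambda^{3/2}$, $t\Lambda^{9/4}$ or $t\Lambda^{3}$ measurements when $\mu$ has order $m^{-1/2}$, $m^{-1/3}$ or $m^{-1/4}$, respectively [1, Theorems 4 and 11]. They also constructed IUNTFs with $\log M$ of order $m^{1/4}\log m$.

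The strongest guarantee we know for arbitrary redundancy comes from the work of Tropp [3] and Candès and Plan [4]; see [5, Ch. 14]. With random signs, it needs only $m\ge Ct\Lambda$, provided that
$$\mu\le c/\Lambda. \tag{1}$$
The condition $\mu^4=O(1/(t\Lambda^3))$ used in [1], [2] also forces $\mu=O(1/\Lambda)$ as soon as $t\ge1/\mu$.

More is known when $m/M$ tends to a constant in $(0,1)$. In that regime, Chen *et al.* established the Gaussian phase transition for a class containing the UNTFs with $\mu=O(m^{-1/2})$ [6], and treated arbitrary signs for randomly subsampled bounded unitary matrices [7]. These results do not cover growing redundancy.

For highly redundant frames, (1) is a severe restriction. A frame of coherence $m^{-1/4}$ can have $\log M$ of order $m^{1/2}$, whereas (1) allows only $\log M=O(m^{1/4})$. Even the construction of [1] mentioned above violates it. Our objective is to find how much incoherence such frames need.

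Our contributions are as follows.

1) For $\epsilon\ge e^{-(\log M)^2}$, we replace (1) by $\mu\le c_\delta(\sqrt\Lambda\log 2t)^{-1-\delta}$, keep the bound $m\ge Ct\Lambda$, and allow arbitrary signs (Theorem 1 and Table I). The admissible coherence grows by a power of $m$ when $\log M$ is a power of $m$.

2) We deduce that, for large $m$, every UNTF with $\mu\le m^{-1/4-\delta}$ supports recovery at sparsity of order $m/\log M$, with no assumption on $M$ (Theorem 2).

3) We prove that a bound on the largest inner product of a frame yields subgaussian bounds on the inner products of suitably centered columns (Theorems 3 and 4). This is the main new ingredient.

4) We apply the result to the finite field IUNTFs of [1]. For their example of coherence $m^{-1/4}$, the guaranteed sparsity rises from order $m^{1/4}/\log^3m$ to order $m^{3/4}/\log m$ (Theorem 5).

5) We show that, for $\epsilon=1/M$, the exponents $1/2$ and $1/4$ and the order of the row size cannot be improved (Theorem 6).

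TABLE I. SUFFICIENT CONDITIONS FOR BP WITH A UNTF, UP TO CONSTANTS

| Result | Coherence | Row size | Signs |
|---|---|---|---|
| [1] | $m^{-1/2}$, $m^{-1/3}$, $m^{-1/4}$ | $t\Lambda^{3/2}$, $t\Lambda^{9/4}$, $t\Lambda^3$ | random |
| [3]–[5] | $1/\Lambda$ | $t\Lambda$ | random |
| Theorem 1, for $\epsilon\ge e^{-(\log M)^2}$ | $(\sqrt\Lambda\log2t)^{-1-\delta}$ | $t\Lambda$ | arbitrary |

Section II states the recovery guarantees, and Section III presents the structural results behind them. Section IV treats frames from finite fields. Section V discusses optimality, and Section VI concludes. All proofs are in Section VII.

## II. Sparse Recovery Guarantees for IUNTFs

In this section, we fix the terminology and state the main result. Logarithms are natural, $|y|$ is the Euclidean norm of a vector, and $\|\Phi\|$ is the spectral norm of a matrix. The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless a subscript shows a dependence.

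A matrix $\Phi\in\mathbb C^{m\times M}$ with unit norm columns $\phi_1,\dots,\phi_M$ is a UNTF if $\Phi\Phi^*$ is $M/m$ times the identity. Its coherence is $\mu_\Phi=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. Given $\Phi x$, BP returns a minimizer $\hat x$ of $\|z\|_1$ subject to $\Phi z=\Phi x$.

*Definition 1:* The matrix $\Phi$ has the $(t,\epsilon)$-*statistical null space property* (StNSP) if all but an $\epsilon$ fraction of the $t$-element sets $S\subset\{1,\dots,M\}$ satisfy
$$\|h_S\|_1\le\tfrac14\|h\|_1\quad\text{for all }h\in\mathbb C^M\text{ with }\Phi h=0. \tag{2}$$

For any $x$, the error $h=\hat x-x$ obeys $\|h_{S^c}\|_1\le\|h_S\|_1+2\|x_{S^c}\|_1$. Hence (2) gives $\|\hat x-x\|_1\le4\|x_{S^c}\|_1$. In particular, BP uniquely recovers every vector supported on $S$.

*Theorem 1:* There is an absolute constant $C_0$, and for each $0<\delta<1$ there is $c_\delta>0$, with the following property. Let $\Phi\in\mathbb C^{m\times M}$, $M\ge2$, have unit norm columns. Let $t\ge1$, $e^{-(\log M)^2}\le\epsilon<1$ and $\Lambda=\log(M/\epsilon)$. If
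$$\mu_\Phi\le c_\delta\big(\sqrt\Lambda\,\log2t\big)^{-1-\delta}\qquad\text{and}\qquad \frac{M}{\|\Phi\|^2}\ge C_0\,t\Lambda, \tag{3}$$
then $\Phi$ has the $(t,\epsilon)$-StNSP. For a UNTF, the second condition is $m\ge C_0t\Lambda$.

*Proof:* See Sec. VII-B1. ∎

In each of the three cases of [1] in Table I, $\mu_\Phi=O(m^{-a})$ and the row size condition gives $\sqrt\Lambda=O(m^{2a/3})$. The first condition in (3) then holds with $\delta=1/4$ for large $m$. Thus, in the stated range of $\epsilon$, all three powers of $\Lambda$ drop to one.

Small coherence limits the number of columns. This leads to a coherence condition in which $M$ does not appear.

*Theorem 2:* Let $0<\delta\le1/4$, and let $m$ be sufficiently large in terms of $\delta$. Every UNTF $\Phi\in\mathbb C^{m\times M}$ with $\mu_\Phi\le m^{-1/4-\delta}$ has the $(t,1/M)$-StNSP whenever $m\ge2C_0t\log M$.

*Proof:* See Sec. VII-B2. ∎

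## III. From Incoherence to Subgaussian Inner Products

Condition (1) arises when a concentration inequality treats each inner product as a variable that may be as large as $\mu$. In this section, we show that after centering, inner products of that size are very rare in a large frame.

All random vectors here take finitely many values in a real Euclidean space, and $X'$ denotes an independent copy of $X$. The integer $p\ge2$ is a power of two, and $\mathcal Q_p=\{2,4,8,\dots,p\}$.

*Definition 2:* For a random vector $X$ and an even integer $q\ge 2$, let
$$N_q(X)=\|\langle X,X'\rangle\|_{L^q}^{1/2},\qquad A_q(X)=\big\|\,|X|\,\big\|_{L^q}.$$
Further, let
$$\psi_X(y)=\max_{q\in\mathcal Q_p}\sqrt{p/q}\;\|\langle X,y\rangle\|_{L^q},\qquad \Gamma_p(X)=\max_{|y|=1}\psi_X(y).$$

The quantity $N_q(X)^2$ is a moment version of coherence. A bound on $\Gamma_p(X)$ says that the linear functionals of $X$ have subgaussian moments up to order $p$. The next lemma obtains such a bound by conditioning and centering.

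*Lemma 1:* Suppose that $N_p(Y)\le b$, where $b>0$. There is a half-space $E$ with $\mathbb P(Y\in E)\ge4^{-p}$ such that the vector $Z$ obtained by conditioning $Y$ on $Y\in E$ satisfies $\Gamma_p(Z-\mathbb EZ)\le Cb$.

*Proof:* See Sec. VII-B3. ∎

The following theorem passes from linear functionals to inner products of two random vectors.

*Theorem 3:* Let $0<\alpha<1$ and $0<b\le a$. Suppose that $N_p(X)\le b$, $\Gamma_p(X)\le b$ and $A_p(X)\le a$. Then:

1) For every $q\in\mathcal Q_p$, we have $N_q(X)\le C_\alpha\, b^\alpha a^{1-\alpha}(q/p)^{1/4}$.

2) For every random vector $Y$, we have $\|\psi_X(Y)\|_{L^p}\le C_\alpha\, b^\alpha a^{1-\alpha}\,N_p(Y)^\alpha A_p(Y)^{1-\alpha}$.

The constant $C_\alpha$ depends neither on $p$ nor on the dimension.

*Proof:* See Sec. VII-B4. ∎

Part 1 is immediate for $\alpha=1/2$. The gain over (1) comes from taking $\alpha$ close to one. Applied to a frame, the theorem gives the following.

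*Theorem 4:* Let $0<\delta<1$ and $0<\mu\le1/16$. Let $\phi_1,\dots,\phi_n$ be unit vectors in a real Euclidean space with coherence at most $\mu$. There are disjoint clusters of indices with the following property.

Let $w_i$ be $\phi_i$ minus the centroid of its cluster, with $w_i=\phi_i$ if $i$ is in no cluster. Let $J$ be uniform on $\{1,\dots,n\}$, and put
$$W_{ij}=\langle w_i,\phi_j\rangle-\mathbf 1_{\{i=j\}},\qquad \sigma_j=\sup_{q\ge2}\frac{\|W_{Jj}\|_{L^q}}{\sqrt q}.$$
Then, for each $r$, the $r$th largest of $\sigma_1,\dots,\sigma_n$ is at most
$$\frac{C_\delta\,\mu^{1-\delta}}{\sqrt{\log2r}}.$$

*Proof:* See Sec. VII-B5. ∎

Thus all but $\sqrt n$ columns of $W$ are subgaussian at scale $\mu^{1-\delta}/\sqrt{\log n}$. The vectors $w_i$ act as a sensing dictionary in the sense of [8]. They are used only in the analysis, and BP is run with the original matrix.

## IV. IUNTFs from Finite Fields

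Let $Q$ be a prime power and $1\le r<Q$. DeVore's binary matrix [9] has as its columns the graphs of the polynomials of degree at most $r$ over $\mathbb F_Q$. Embedding the unitary DFT matrix in it gives a UNTF $\Phi_{Q,r}$ with $m=Q^2$ rows, $M=Q^{r+2}$ columns and coherence at most $r/Q$ [1, Lemma 1, Theorems 5 and 8].

*Theorem 5:* Fix $0<\gamma<2/3$. For all sufficiently large $Q$ and all $1\le r\le Q^{2/3-\gamma}$, the frame $\Phi_{Q,r}$ has the $(t,1/M)$-StNSP whenever $m\ge2C_0t\log M$.

*Proof:* See Sec. VII-B6. ∎

For $r=\lfloor\sqrt Q\rfloor$, this gives sparsity of order $m^{3/4}/\log m$. The bound $m/\log^3M$ from [1] has order $m^{1/4}/\log^3m$. With the coherence bound $r/Q$, condition (1) covers only $r=O(\sqrt{Q/\log Q})$.

## V. Optimality and Discussion

The next theorem constructs frames on which BP fails, even for random signs.

*Theorem 6:* Fix $\gamma>0$. For all sufficiently large $R$ and every integer $1\le D\le R$, there are a real $m\times M$ UNTF $\Phi$ and a sparsity $t$ with
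$$\log M=(1+o(1))R,\quad \mu_\Phi\le(\log M)^{-\gamma},\quad t=\Theta(R^{2\gamma}),\quad m=\Theta(DR^{1+2\gamma}),$$
such that BP fails with probability at least $\frac12(2D)^{-t}$ on a $t$-sparse signal with uniformly random support and signs.

*Proof:* See Sec. VII-B7. ∎

### A. Discussion

- **The exponent $1/2$.** Take $\gamma<1/2$ and $D=\lceil\log R\rceil$. Then $m/(t\log M)\to\infty$ and $\log2t=O(\log\log M)$, but the failure probability is $M^{-o(1)}$. Hence Theorem 1 becomes false at $\epsilon=1/M$ if $\sqrt\Lambda$ is replaced by any smaller power of $\Lambda$.

- **The exponent $1/4$.** The same frames have $\mu_\Phi\le m^{-\gamma/(1+2\gamma)+o(1)}$. Letting $\gamma$ approach $1/2$ shows that $1/4$ cannot be lowered in Theorem 2.

- **The row size.** Take $\gamma>1/2$ and $D=1$. The first condition in (3) holds at $\epsilon=1/M$ for small $\delta$ and large $R$. BP nevertheless fails with probability at least $1/2$ at $m=\Theta(t\log M)$. So the second condition has the right order.

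- **Limitations.** For small $\delta$ and large $\Lambda$, our coherence condition is weaker than (1) once $\Lambda\ge(\log2t)^3$. When $M$ and $1/\epsilon$ are polynomial in $t$, condition (1) is the weaker one. We do not know whether $\delta$ can be removed, or whether the exponent $1/2$ is necessary when $\epsilon$ is a fixed constant.

## VI. Conclusions

We showed that highly redundant UNTFs support recovery on random supports from $O(t\log M)$ measurements when their coherence is slightly below $1/(\sqrt{\log M}\log 2t)$. The power of $\log M$ in this condition is optimal for failure probability $1/M$. The clusters in Theorem 4 are found by optimizing over half-spaces. An efficient way to find them could make the centered vectors useful in greedy algorithms as well.

## VII. Appendix

### A. Standard Tools

For independent $X,Y$ and even $q$, we have $\mathbb E\langle X,Y\rangle^q=\langle\mathbb EX^{\otimes q},\mathbb EY^{\otimes q}\rangle$. This is the tensor identity behind the Welch bounds [10]. By the Cauchy–Schwarz inequality,
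$$\|\langle X,Y\rangle\|_{L^q}\le N_q(X)N_q(Y). \tag{4}$$
In particular, $\|\langle X,y\rangle\|_{L^q}\le N_q(X)|y|$ for fixed $y$.

Expanding $\langle X+Y,X'+Y'\rangle$ and using (4) shows that $N_q(X+Y)\le N_q(X)+N_q(Y)$ for any jointly distributed $X,Y$. Also, $|\mathbb EX|\le N_q(X)\le A_q(X)$. Conditioning on an event of probability at least $4^{-q}$ multiplies $N_q$ and $A_q$ by at most $4$.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, independent of everything else. We use three facts from [11, Chs. 4 and 6].

- *Khintchine's inequality.* For real $b_j$ and $q\ge2$, $\|\sum_j\xi_jb_j\|_{L^q}\le\sqrt q\,(\sum_jb_j^2)^{1/2}$.

- *Symmetrization.* For independent random vectors $U_l$ and convex $F$,
$$\mathbb EF\Big(\sum_l(U_l-\mathbb EU_l)\Big)\le\mathbb EF\Big(2\sum_l\xi_lU_l\Big).$$

- *Contraction* [11, Theorem 4.12]. For bounded $T\subset\mathbb R^t$ and $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sup_{v\in T}\Big|\sum_l\xi_l|v_l|\Big|\Big)\le\mathbb E\exp\Big(2\lambda\sup_{v\in T}\Big|\sum_l\xi_lv_l\Big|\Big).$$

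### B. Proofs of Theorems

The logical order is Lemma 1, Theorem 3, Theorem 4, and then Theorem 1.

#### 1) Proof of Theorem 1

Step 2 is a weighted form of Maurey's empirical method [12]. Step 4 passes from random signs to the null space property by a comparison inequality, as is done with Gaussian comparison in [7].

Put
$$d=M/\|\Phi\|^2\le M,\qquad R=\log(4M/\epsilon)\le3\Lambda,\qquad \beta=2100R.$$
Let $\mu$ be the upper bound on $\mu_\Phi$ in (3). We take $c_\delta$ small enough that $\mu\le1/16$.

*Step 1: Reduction to real vectors.* Regard $\mathbb C^m$ as a real Euclidean space, with the real part of the usual inner product. Put $n=2M$ and $\phi_{M+j}=\mathrm i\phi_j$. These $n$ unit vectors have coherence at most $\mu$, and $\sum_{j\le n}\langle\phi_j,y\rangle^2\le\|\Phi\|^2|y|^2$. Define
$$K=\Big\{h\in\mathbb R^n:\sum_jh_j\phi_j=0,\ \|h\|_1\le1\Big\},\qquad H(S)=\max_{h\in K}\|h_S\|_1.$$
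If $g\ne0$ is a complex null vector of $\Phi$, then $(\operatorname{Re}g,\operatorname{Im}g)/(\sqrt2\|g\|_1)$ belongs to $K$. The same holds for $\mathrm ig$, so $\|g_S\|_1\le2\sqrt2H(S)\|g\|_1$. It therefore suffices to prove that $H(S)\le1/12$ with probability at least $1-\epsilon$.

Apply Theorem 4 with $\delta/2$, and let $r_j$ be the rank of $\sigma_j$ in decreasing order, with ties broken arbitrarily. Let $I$ be uniform on $\{1,\dots,M\}$. Its law is at most twice that of $J$, so
$$\|W_{Ij}\|_{L^q}\le\kappa\sqrt{q/\log2r_j}\quad(q\ge2),\qquad \kappa=C_\delta\mu^{1-\delta/2}. \tag{5}$$
Subtracting centroids does not increase $\sum_i\langle\phi_i,y\rangle^2$, so $\mathbb E\langle w_I,y\rangle^2\le|y|^2/d$. Since $(Wa)_i=\langle w_i,\sum_ja_j\phi_j\rangle-a_i$, we obtain
$$\mathbb E(Wa)_I^2\le4\|a\|_1^2/d\quad(a\in\mathbb R^n),\qquad Wh=-h\quad(h\in K). \tag{6}$$

*Step 2: Rounding a null vector.* Define the seminorm
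$$\rho(a)=\inf\{\lambda>0:\mathbb E\cosh((Wa)_I/\lambda)\le2\}.$$
For $B\ge1$, we have $\cosh(x/\sqrt B)-1\le(\cosh x-1)/B$. Hence, for every $\lambda>0$,
$$\rho(a)^2\le\lambda^2\,\mathbb E\cosh((Wa)_I/\lambda). \tag{7}$$
Also, if $\|U\|_{L^q}\le qs$ for all $q\ge2$, the power series gives
$$\mathbb E\cosh(U/4s)\le\sum_{k\ge0}(e/4)^{2k}\le2. \tag{8}$$

Fix $h\in K$. Taking inner products of $\sum_jh_j\phi_j=0$ with each $\phi_i$ gives $\|h\|_\infty\le\mu$. Thus, for $q\ge2$,
$$\|h_I\|_{L^q}\le\|h_I\|_{L^{q/\delta}}\le\mu^{1-\delta/q}M^{-\delta/q}\le\frac{\mu^{1-\delta/2}\,q}{\delta\log M}.$$
The lower bound on $\epsilon$ gives $\sqrt R\le C\log M$. After enlarging the constant in $\kappa$, (6) and (8) yield $\rho(h)\le4\kappa/\sqrt R$.

Let $\Delta_j=\log(2r_j)/R\le1$, and let $\mathcal L=\prod_j\Delta_j\mathbb Z$. Independently for each $j$, round $h_j$ to one of the two adjacent multiples of $\Delta_j$ so that its mean is preserved. The resulting vector $a\in\mathcal L$ satisfies
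$$\mathbb Ea=h,\qquad \mathbb E|a_j|=|h_j|,\qquad \operatorname{Var}a_j\le\Delta_j|h_j|,\qquad \mathbb E\|a\|_1^2\le2.$$
Put $b=a-h$ and $s^2=\kappa^2\sum_jb_j^2/\log2r_j$. Then $\mathbb Es^2\le\kappa^2/R$.

For fixed $b$, Khintchine's inequality, the triangle inequality in $L^{q/2}$ and (5) give
$$\Big\|\sum_j\xi_jb_jW_{Ij}\Big\|_{L^q}\le qs.$$
By (7) and (8), $\mathbb E_\xi\,\rho((\xi_jb_j)_j)^2\le32s^2$. Symmetrization then gives $\mathbb E\rho(b)^2\le128\kappa^2/R$. Consequently,
$$(\mathbb E\rho(a)^2)^{1/2}\le\nu:=16\kappa/\sqrt R.$$
In terms of the norm $\|a\|_*=\|a\|_1+\rho(a)/\nu$, we have $(\mathbb E\|a\|_*^2)^{1/2}\le3$.

*Step 3: A union bound over $\mathcal L$.* Since $(1+\delta)(1-\delta/2)\ge1$, conditions (3) with large $C_0$ and small $c_\delta$ ensure
$$4t\beta^2/d\le R,\qquad t/M\le1/25,\qquad 1/(\beta\nu)\ge4\log2t. \tag{9}$$
For fixed $a\ne0$, put $U=(Wa)_I/\|a\|_*$. Then $\mathbb EU^2\le4/d$ and $\mathbb E\cosh(U/\nu)\le2$. Moreover,
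$$\cosh(\beta U)\le\begin{cases}1+\beta^2U^2,&|U|\le1/\beta,\\ 2e^{1-1/(\beta\nu)}\cosh(U/\nu),&|U|>1/\beta.\end{cases}$$
It follows from (9) that $\mathbb E\cosh(\beta U)\le1+(R+1)/t$.

Let $I_1,\dots,I_t$ be independent copies of $I$, and define
$$f(a)=\sum_{l\le t}\xi_l(Wa)_{I_l},\qquad \Xi=\sum_{a\in\mathcal L\setminus\{0\}}e^{-2R\|a\|_1}\cosh\frac{\beta f(a)}{\|a\|_*}.$$
Each hyperbolic cosine has mean at most $e^{R+1}$, and
$$\sum_{a\in\mathcal L}e^{-2R\|a\|_1}=\prod_{r\le n}\Big(1+\frac2{4r^2-1}\Big)\le e.$$
Thus $\mathbb E\Xi\le e^{R+2}$. By the definition of $\Xi$, every $a\in\mathcal L$ satisfies
$$\beta|f(a)|\le\|a\|_*\big(2R\|a\|_1+\log(1+2\Xi)\big).$$
Average this over the rounding of Step 2, and use the linearity of $f$ and the Cauchy–Schwarz inequality. For every $h\in K$, this gives $\beta|f(h)|\le9R+3\log(1+2\Xi)$. By (6),
$$V:=\max_{h\in K}\Big|\sum_l\xi_lh_{I_l}\Big|\quad\text{satisfies}\quad\mathbb Ee^{\beta V/3}\le e^{3R}(1+2e^{R+2})\le e^{6R}. \tag{10}$$

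*Step 4: Removing the signs.* Extend $\{I_1,\dots,I_t\}$ uniformly at random to a $t$-element subset $S$ of $\{1,\dots,M\}$. Then $S$ is uniform. Writing $\mathbf e_i$ for the coordinate vectors, symmetry gives $\mathbb E[\sum_l\mathbf e_{I_l}\mid S]=\mathbf 1_S$.

The function
$$F(x)=\exp\Big(\frac\beta{12}\max_{h\in K}\sum_ix_i|h_i|\Big)$$
is convex, and $\mathbb E|h_I|\le1/M$ for $h\in K$. Jensen's inequality, symmetrization and contraction give, in turn,
$$\mathbb Ee^{\beta H(S)/12}\le\mathbb EF\Big(\sum_l\mathbf e_{I_l}\Big)\le e^{\beta t/(12M)}\,\mathbb EF\Big(2\sum_l\xi_l\mathbf e_{I_l}\Big)\le e^{\beta t/(12M)}\,\mathbb Ee^{\beta V/3}.$$
By (10) and Markov's inequality, with probability at least $1-e^{-R}\ge1-\epsilon$,
$$H(S)\le\frac tM+\frac{84R}\beta\le\frac2{25}<\frac1{12}.\qquad∎$$

#### 2) Proof of Theorem 2

Put $\mu=m^{-1/4-\delta}$ and $k=\lceil20\mu^2m\rceil$. For large $m$, we have $k\le m$. The Welch bound [10] states that
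$$\frac1{M^2}\sum_{i,j}|\langle\phi_i,\phi_j\rangle|^{2k}\ge\binom{m+k-1}k^{-1}.$$
The left side is at most $1/M+\mu^{2k}$, and $\binom{m+k-1}k\le(2em/k)^k\le\frac12\mu^{-2k}$. Hence $M\le2\binom{m+k-1}k\le2m^k$, so $\log M=O(m^{1/2-2\delta}\log m)$.

With $\epsilon=1/M$ and $t\le m$, we get $\sqrt\Lambda\log2t\le m^{1/4}$ for large $m$. Both conditions in (3) then hold. ∎

#### 3) Proof of Lemma 1

We condition on an extremal event, so that no further conditioning can gain much. This device is familiar from decompositions of high-entropy distributions, such as that of [13].

Put $F(r)=\exp(p\min\{r^2/(25b^2),1\})$. Choose a unit vector $u$ and $r\ge0$ to maximize $F(r)\,\mathbb P(\langle Y,u\rangle\ge r)$. The maximum is attained because $Y$ is bounded and the expression is upper semicontinuous. Let $E=\{y:\langle y,u\rangle\ge r\}$.

Taking $r=0$ shows that the maximum is at least $1/2$. Hence $\mathbb P(Y\in E)\ge e^{-p}/2\ge4^{-p}$. Since $\|\langle Y,u\rangle\|_{L^p}\le b$, Markov's inequality gives $r\le4b$.

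Let $w$ be either $u$ or a unit vector orthogonal to $u$. For $0<s\le b$, put $v=ru+sw$, so that $r^2+s^2\le|v|^2\le25b^2$. If $y\in E$ and $\langle y-ru,w\rangle\ge s$, then $\langle y,v/|v|\rangle\ge|v|$. By maximality,
$$\mathbb P(\langle Z-ru,w\rangle\ge s)\le F(r)/F(|v|)\le e^{-ps^2/(25b^2)}.$$
The same bound applies to $-w$ when $w\perp u$, and $\langle Z-ru,u\rangle\ge0$ always. Thus $U=|\langle Z-ru,w\rangle|$ satisfies
$$\mathbb P(U\ge s)\le2e^{-ps^2/(25b^2)}\quad(0<s\le b),\qquad \|U\|_{L^p}\le8b.$$
Integrating the tail gives $\|\min(U,b)\|_{L^q}\le Cb\sqrt{q/p}$. For $q\le p/2$, Hölder's inequality gives
$$\|U\mathbf 1_{\{U>b\}}\|_{L^q}\le8b\,(2e^{-p/25})^{1/(2q)}\le Cb\sqrt{q/p}.$$
Hence $\|U\|_{L^q}\le Cb\sqrt{q/p}$ for all $q\in\mathcal Q_p$.

Splitting an arbitrary unit vector along $u$ and $u^\perp$ yields $\Gamma_p(Z-ru)\le Cb$. Centering at most doubles each $L^q$ norm. ∎

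#### 4) Proof of Theorem 3

Write $N,A,\Gamma$ for $N_p,A_p,\Gamma_p$. Part 1 holds for $\alpha=1/2$, because conditioning on $X'$ gives $N_q(X)^2\le\sqrt{q/p}\,\Gamma(X)A(X)$.

We show that part 1 for an exponent $\alpha$ implies part 2 for $\alpha$ and part 1 for
$$\alpha'=\frac{2-\alpha}{3-2\alpha}.$$
This map takes $1-1/k$ to $1-1/(k+2)$, so its iterates tend to one. Both statements weaken as $\alpha$ decreases, so the theorem follows.

*Step 1: Part 2 from part 1.* Assume part 1 for $\alpha$, for all random vectors. Suppose that
$$\Gamma(X)\le\theta,\qquad N_q(X)\le\theta(q/p)^{1/4}\quad(q\in\mathcal Q_p). \tag{11}$$
We claim that every $Y$ satisfies
$$\|\psi_X(Y)\|_{L^p}\le C_\alpha\theta\,N(Y)^\alpha A(Y)^{1-\alpha}. \tag{12}$$
Together with part 1, this gives part 2.

Fix $q\in\mathcal Q_p$. Put $\varphi(y)=\|\langle X,y\rangle\|_{L^q}$ and $\tau=\|\varphi(Y)\|_{L^p}$. We may assume $\tau>0$.

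We make a change of density of the kind used in the theory of $L^p$ spaces. Reweight the law of $Y$ by $\varphi(Y)^p/\tau^p$, and under the new law put $\widetilde Y=\tau Y/\varphi(Y)$. Then $\varphi(\widetilde Y)=\tau$ almost surely. The weights cancel in moments of order $p$, so $N(\widetilde Y)\le N(Y)$ and $A(\widetilde Y)\le A(Y)$.

Apply Lemma 1 to $\widetilde Y$. Let $Z$ be the conditioned vector, taken independent of $X$, and let $z=\mathbb EZ$. Then
$$|z|,\ N(Z-z),\ \Gamma(Z-z)\le CN(Y),\qquad A(Z-z)\le CA(Y).$$
We still have $\varphi(Z)=\tau$ almost surely. By (4), (11) and part 1 applied to $Z-z$,
$$\begin{aligned}\tau=\|\langle X,Z\rangle\|_{L^q}&\le\theta\sqrt{q/p}\,|z|+N_q(X)N_q(Z-z)\\&\le C_\alpha\theta\sqrt{q/p}\,N(Y)^\alpha A(Y)^{1-\alpha}.\end{aligned}$$
Moving the maximum over $q$ inside the $L^p$ norm costs a factor of at most $|\mathcal Q_p|^{1/p}\le2$. This proves (12).

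*Step 2: Improving the exponent.* By scaling, assume $a=1$. Multiplying $X$ by an independent random sign changes none of the quantities involved, so assume that $X$ is symmetric. Put
$$\theta=\max\Big\{b,\ \max_{q\in\mathcal Q_p}(p/q)^{1/4}N_q(X)\Big\}.$$
Then (11) holds. If $\theta=b$, there is nothing to prove. Otherwise, fix a maximizing $q$, put $k=p/q$, and let
$$G=k^{-1/2}(X_1+\dots+X_k),$$
where the $X_l$ are independent copies of $X$. We first show that, for every $y$,
$$\frac{\sqrt k}{e}\|\langle X,y\rangle\|_{L^q}\le\|\langle G,y\rangle\|_{L^p}\le3\psi_X(y). \tag{13}$$

By symmetry, every term in the multinomial expansion of $\mathbb E\langle G,y\rangle^p$ is nonnegative. For the lower bound, keep only the term in which all exponents equal $q$, and use $p!/(q!)^k\ge(k/e)^p$.

For the upper bound, note that $\|\langle X,y\rangle\|_{L^j}\le\sqrt{2j/p}\,\psi_X(y)$ for every even $j\le p$. The $L^j$ norm of a standard Gaussian lies between $\sqrt{j/e}$ and $\sqrt j$. Thus no term of the expansion decreases if the $\langle X_l,y\rangle$ are replaced by independent centered Gaussians of variance $2e\,\psi_X(y)^2/p$. This proves (13).

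Apply the lower bound in (13) with $y=X'$, independent of $G$. Since $p\ge q$, inequality (4) gives
$$\theta^2=\sqrt k\,N_q(X)^2\le e\|\langle G,X'\rangle\|_{L^p}\le e\,b\,N(G). \tag{14}$$
Applying the upper bound with $y=G'$ gives
$$N(G)^2\le3\|\psi_X(G)\|_{L^p}\le3A(G). \tag{15}$$

Next we bound $A(G)$ by the usual decoupling argument. Let $B$ be a uniformly random subset of $\{1,\dots,k\}$, and put $G_B=k^{-1/2}\sum_{l\in B}X_l$. Then
$$|G|^2=\frac1k\sum_l|X_l|^2+4\,\mathbb E_B\langle G_B,G_{B^c}\rangle.$$
For fixed $B$, the last inner product has the law of $\langle G_B,G'_{B^c}\rangle$, which is a conditional expectation of $\langle G,G'\rangle$. Taking $L^{p/2}$ norms gives $A(G)^2\le1+4N(G)^2$. With (15), this implies $A(G)\le13$.

Finally, insert (12) with $Y=G$ into the first inequality of (15). We get $N(G)^2\le C_\alpha\theta N(G)^\alpha$, and hence $N(G)\le C_\alpha\theta^{1/(2-\alpha)}$. By (14),
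$$\theta^{\,2-1/(2-\alpha)}\le C_\alpha b.$$
That is, $\theta\le C_\alpha b^{\alpha'}$, which is part 1 for $\alpha'$. ∎

#### 5) Proof of Theorem 4

Put $\ell=\log(1/\mu)$, and note that $\sqrt\ell\le C_\delta\mu^{-\delta/2}$. If $\log n<4\ell$, use no clusters. Then $\sigma_j\le\mu$, which suffices. So assume $\log n\ge4\ell$.

If $Y$ is uniform on a set of at least $\mu^{-q}$ frame vectors and $q$ is even, then $\mathbb E\langle Y,Y'\rangle^q\le2\mu^q$. Therefore
$$N_q(Y)\le2\sqrt\mu. \tag{16}$$

*Step 1: Forming the clusters.* Let $p$ be the largest power of two not exceeding $\log n/(2\ell)$. Then $p\ge2$ and $\mu^{-p}\le\sqrt n$.

As long as at least $\sqrt n$ vectors remain, apply Lemma 1 with $b=2\sqrt\mu$ to the uniform distribution on them. Remove the vectors in the resulting half-space as one cluster. Each cluster has at least $(4\mu)^{-p}\ge1/\mu$ elements. Its centroid $z$ therefore satisfies $|\langle z,\phi_j\rangle|\le2\mu$ for all $j$, and $|z|^2\le2\mu$. In particular,
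$$|W_{ij}|\le3\mu\quad\text{for all }i,j. \tag{17}$$

Let $X=w_J$ if $J$ belongs to a cluster, and $X=0$ otherwise. Averaging the moment bounds of Lemma 1 over the clusters gives $\Gamma_p(X)\le C\sqrt\mu$. By (16) and the triangle inequality, $N_p(X)\le2\sqrt\mu+\sqrt{2\mu}$. Also, $A_p(X)\le2$. These three bounds remain valid when $p$ is replaced by a smaller power of two.

*Step 2: Ordering the columns.* For $\log r<4\ell$, the claim follows from (17). Otherwise, let $p'\le p$ be the largest power of two not exceeding $\log r/(2\ell)$. Let $Y$ be uniform on the $r$ vectors with the largest values of $\sigma_j$. Then (16) holds at order $p'$.

Apply part 2 of Theorem 3 at order $p'$, with $\alpha=1-\delta/2$. It shows that at least one of these $r$ vectors, say $\phi_j$, satisfies
$$\|\langle X,\phi_j\rangle\|_{L^q}\le C_\delta\mu^{1-\delta/2}\sqrt{q/p'}$$
for $q\in\mathcal Q_{p'}$. Up to a factor $\sqrt2$, the same holds for all $2\le q\le p'$.

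We have $W_{Jj}=\langle X,\phi_j\rangle$ unless $J=j$ or $J$ is in no cluster. This exception has probability at most $2/\sqrt n\le2\mu^{p'}$. By (17), it contributes at most $3\mu(2\mu^{p'})^{1/q}\le C\mu\sqrt{q/p'}$ to the $L^q$ norm. For $q>p'$, we use (17) directly.

Since $p'>\log r/(4\ell)$, we conclude that
$$\sigma_j\le\frac{C_\delta\mu^{1-\delta/2}}{\sqrt{p'}}\le\frac{C_\delta\mu^{1-\delta}}{\sqrt{\log2r}}.$$
The $r$th largest value is at most this $\sigma_j$. ∎

#### 6) Proof of Theorem 5

Take $\epsilon=1/M$ and $\delta=\gamma$. Then $\Lambda=2(r+2)\log Q$ and $\log2t=O(\log Q)$. Hence
$$\frac rQ\big(\sqrt\Lambda\log2t\big)^{1+\gamma}\le\frac{Cr^{(3+\gamma)/2}(\log Q)^3}{Q}\le CQ^{-\gamma}(\log Q)^3.$$
The right side tends to zero, so Theorem 1 applies. ∎

#### 7) Proof of Theorem 6

We take a direct sum of random frames, using the standard net argument for the inradius of a random polytope. Put
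$$n=\lceil32R^{1+2\gamma}\rceil,\qquad s=\sqrt{R/(8n)},\qquad t=\lceil9/s^2\rceil.$$
Let $\Psi$ be the union of $\lceil e^R\rceil$ independent uniformly random orthonormal bases of $\mathbb R^n$. It is a UNTF with $M_0=n\lceil e^R\rceil\le e^{3R/2}$ columns.

For a uniform unit vector $v\in\mathbb R^n$, the coordinate $v_1$ has density $\Theta(\sqrt n)(1-x^2)^{(n-3)/2}$. It satisfies the standard cap bound $\mathbb P(|v_1|\ge x)\le2e^{-nx^2/2}$. A union bound therefore gives
$$\mu_\Psi\le\sqrt{8R/n}\le R^{-\gamma}/2$$
with probability at least $1-2e^{-R}$.

Integrating the density over $[s,2s]$ gives $\mathbb P(v_1\ge s)\ge ce^{-4ns^2}=ce^{-R/2}$. The first vectors of the bases are independent. So a fixed unit vector has inner product below $s$ with all of them with probability at most $\exp(-ce^{R/2})$.

Take a union bound over an $(s/2)$-net of the sphere of size at most $(6/s)^n$. With probability tending to one, every unit vector has inner product at least $s/2$ with some column. By separation, the convex hull of the columns then contains the ball of radius $s/2$. Fix a frame $\Psi$ having this property and the coherence bound.

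Let $\Phi$ be the direct sum of $D$ copies of $\Psi$. It is a UNTF with $m=Dn$ and $M=DM_0$, and it has the stated parameters. A uniform $t$-element support lies in the first copy with probability at least $((M_0-t)/M)^t\ge(2D)^{-t}$.

Given such a support, let $\zeta$ be the sign vector of the signal $x$. Since $\mathbb E|\Phi\zeta|^2=t$, we have $|\Phi\zeta|\le\sqrt{2t}$ with probability at least $1/2$. The ball inclusion then provides $u$ with $\Phi u=\Phi\zeta$ and
$$\|u\|_1\le2\sqrt{2t}/s<t.$$
Let $\lambda$ be the smallest nonzero magnitude in $x$. The vector $x+\lambda(u-\zeta)$ has the same measurements as $x$, and its $\ell_1$ norm is at most $\|x\|_1-\lambda t+\lambda\|u\|_1<\|x\|_1$. Hence BP fails. ∎

## References

[1] P. Sasmal and C. R. Murthy, "Incoherence is sufficient for statistical RIP of unit norm tight frames: Constructions and properties," *IEEE Trans. Signal Process.*, vol. 69, 2021.

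[2] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," *IEEE Trans. Inf. Theory*, vol. 61, no. 8, pp. 4440–4450, 2015.

[3] J. A. Tropp, "Norms of random submatrices and sparse approximation," *C. R. Math.*, vol. 346, pp. 1271–1274, 2008.

[4] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, no. 5A, pp. 2145–2177, 2009.

[5] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[6] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[7] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

[8] K. Schnass and P. Vandergheynst, "Dictionary preconditioning for greedy algorithms," *IEEE Trans. Signal Process.*, vol. 56, no. 5, pp. 1994–2002, 2008.

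[9] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, pp. 918–925, 2007.

[10] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 397–399, 1974.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, exp. no. 5, École Polytechnique, 1980–1981.

[13] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, vol. 45, no. 5, pp. 1835–1869, 2016.
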